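# Stale Gradients and Layered Momentum Accelerate Federated Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

In each round of federated stochastic gradient descent (SGD), a server broadcasts one model, and $N$ of $K$ clients, drawn at random, each return one noisy gradient. We show that the server can combine stale gradients with two layers of momentum to accelerate non-convex training, with no change to the clients' routine. When the global loss has a Lipschitz Hessian, the expected squared gradient norm decays as $(NT)^{-4/7}$ in the expected number $T$ of rounds, instead of $T^{-1/2}$. Neither gradient coherence nor similarity of the clients' data is assumed. We bound the dependence on every system parameter, and we prove that the bound is optimal among all randomized servers, up to logarithms, when the population is large. In particular, noise and client sampling jointly impose a cost of order $\sqrt{K}\,\epsilon^{-9/4}$ uploads for reaching an $\epsilon$-stationary point.

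## 1. Introduction

Federated learning trains a model on data that remain with the clients [1]. Since few clients can communicate at a time, the server often reuses the last gradients of the absent ones, as in the SAG method [2]. Yang, Liu, Fu, Quek and Poor [3] interpreted this reuse as momentum with coefficient $\beta=1-N/K$. For $L$-smooth losses with initial gap $\Delta$ and noise variance $\sigma^2$, they stated the bound
$$
\min_{t<T}\mathbb E\|\nabla f(w^t)\|^2\le \frac{2\sqrt L\,(\Delta+\sigma^2)}{[1-(1-\mu)\beta]\sqrt T}. \tag{1}
$$
Here $\mu>0$ is a lower bound on the gradient coherence. That hypothesis is restrictive, because it forces $\|\nabla f(w^t)\|\ge\mu\|\nabla f(w^0)\|$.

Other analyses avoid it. MIFA [4] attains a $T^{-1/2}$ rate under Lipschitz Hessians and bounded dissimilarity. SCAFFOLD-M [5] needs neither. With one gradient per upload, it reaches an $\epsilon$-stationary point in $O\big(L\Delta\epsilon^{-2}[1+(\sigma^2\epsilon^{-2}+K^{2/3})/N]\big)$ rounds, the best published bound we know for this protocol. If clients evaluate exact gradients at two points, $K^{2/3}$ improves to $\sqrt K$ [6, 7], which is optimal under smoothness alone [8]. A Lipschitz Hessian is known to help in two other settings. Noiseless finite sums need $\tilde O(K\epsilon^{-3/2}+K^{3/4}\epsilon^{-7/4})$ oracle calls [9, 10], and a single noisy objective needs $O(\epsilon^{-7/4}+\sigma^2\epsilon^{-7/2})$ [11].

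In this paper, we obtain acceleration in the presence of noise, random participation and arbitrary heterogeneity together, with one gradient per upload. If the global Hessian is $\rho$-Lipschitz, our server needs
$$
\tilde O\left(\frac KN+\frac{\sqrt L\rho^{1/4}\Delta}{\epsilon^{7/4}}+\frac{\Delta}{N}\left[\frac{\sqrt\rho\,\sigma^2}{\epsilon^{7/2}}+\frac{\sqrt{KL\sigma}\,\rho^{1/4}}{\epsilon^{9/4}}+\min\left\{\frac{\sqrt KL}{\epsilon^2},\frac{K^{3/4}\sqrt L\rho^{1/4}}{\epsilon^{7/4}}\right\}\right]\right) \tag{2}
$$
rounds, where $\tilde O$ hides powers of $\ln K$. We also prove a lower bound that matches (2) for large $K$.

## 2. System Model

We study one server and $K$ clients that minimize
$$
f(w)=\frac1K\sum_{k=1}^K f_k(w),
$$
starting from a point $w^0$ with $f(w^0)-\inf f\le\Delta$. Unequal weights are treated after Theorem 1.

A communication round is as in [3]. The server first fixes a point $w$. Then $N$ distinct clients are drawn uniformly and independently of the past. Each uploads its identity and a stochastic gradient at $w$, computed from fresh samples.

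A *scheme* is any randomized rule for choosing the points, stopping, and naming an output $\hat w$. It is *$\epsilon$-accurate* if $\mathbb E\|\nabla f(\hat w)\|^2\le\epsilon^2$, and its cost is its expected number of rounds. We write $\Lambda=1+\ln K$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

Our server gathers gradients in two ways.

* A *poll* of size $b\le K/2$ repeats a broadcast, reads the uploads of each round in random order, and keeps the first upload of each of the first $b$ distinct clients. These clients form a uniform $b$-subset. Each upload read is from a new client with probability at least $1/2$, so the cost is at most $1+2b/N$.
* A *sweep* of size $Q>0$ repeats a broadcast at least $\lceil Q/N\rceil$ times and until every client has answered. It stores each client's average upload and returns the mean of these $K$ averages. A client is missed for $t$ rounds with probability $(1-N/K)^t$, so the cost is $O((Q+K\Lambda)/N)$.

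Algorithm 1 gives the update rule. Its steps are grouped into *blocks* of $n$ steps and *windows* of $m$ steps, where $n$ divides $m$. A step may take several rounds.

> **Algorithm 1: Federated SGD with layered momentum**
>
> **Parameters:** step size $\eta$, radius $r$, lengths $n$ and $m$, number of windows $W$.
>
> **Initialize:** $u^0=v^0=0$.
>
> **For** $t=0,\dots,mW-1$:
> 1. Draw $\theta_t\sim\mathrm{Exp}(1)$ and set $y^t=w^t+\theta_t(u^t+v^t)$.
> 2. Form an estimate $g^t$ of $\nabla f(y^t)$ from fresh and stale uploads, as specified in the proof of Theorem 1.
> 3. Set $w^{t+1}=y^t-\eta g^t$, $\ \tilde u^t=u^t-\eta g^t$ and $u^{t+1}=\beta_t\tilde u^t$. Here $\beta_t=0$ if $t$ ends a block, and $\beta_t=1-1/n$ otherwise.
> 4. If $t$ ends a block, let $v^{t+1}$ be the projection of $v^t-\frac\eta4\sum_{i\in\text{block}}g^i$ onto $\{\|v\|\le r\}$. Otherwise set $v^{t+1}=v^t$.
>
> **Output:** the mean $\bar y$ of the points $y^t$ in a uniformly random window.

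The update of $v$ and the averaged output follow the online-to-non-convex conversion [12]. Exponential scaling is due to [13], and a related randomization yields acceleration in [14]. Several velocities are also combined in [15].

## 3. Analysis

We first describe what the momentum and the stale gradients contribute to an update. We then derive the convergence rate and prove a converse.

### 3.1. Update Process of Global Parameters

The two velocities obey the following inequality, whatever the estimates are.

**Lemma 1.** *Every run of Algorithm 1 satisfies*
$$
\sum_t\langle g^t,u^t+v^t\rangle\le\frac\eta2\sum_t\|g^t\|^2-\frac1{4\eta}\sum_t(1-\beta_t)\|\tilde u^t\|^2+\frac{8r^2W}{\eta}-r\sum_{\text{windows}}\Big\|\sum_{t\in\text{window}}g^t\Big\|.
$$

*Proof.* We have $\langle g^t,u^t\rangle=\frac\eta2\|g^t\|^2+(\|u^t\|^2-\|\tilde u^t\|^2)/(2\eta)$. Summing and using $1-\beta_t^2\ge1-\beta_t$ gives
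$$
\sum_t\langle g^t,u^t\rangle\le\frac\eta2\sum_t\|g^t\|^2-\frac1{2\eta}\sum_t(1-\beta_t)\|\tilde u^t\|^2. \tag{3}
$$
Let $h$ be the sum of $g^t$ over a block. Since $u$ vanishes at the start of each block, $\eta h=-\sum_{\text{block}}(1-\beta_t)\tilde u^t$. These weights sum to at most $2$, so
$$
\eta^2\|h\|^2\le2\sum_{\text{block}}(1-\beta_t)\|\tilde u^t\|^2.
$$
If the block changes $v$ to $v^+$, then for $\|v^*\|\le r$ the projection gives
$$
\langle h,v-v^*\rangle\le\frac2\eta\big(\|v-v^*\|^2-\|v^+-v^*\|^2\big)+\frac\eta8\|h\|^2.
$$
Sum over a window, taking $v^*$ of length $r$ and opposite to that window's gradient sum. Then sum over windows and add (3). ∎

The negative term in $\tilde u^t$ limits how far the path bends within a block. This keeps stale gradients useful while $v^t$ carries the model a long way.

When $K$ is large, sweeps must be rare. We then estimate gradient differences from clients that happen to appear in two polls. Fix an anchor point $a$, a number $\ell$ of requests, and $Q\in[1,K/512]$. Put
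$$
h=\min\{\ell,\lfloor K/(512Q)\rfloor\},\qquad b=\big\lceil\sqrt{8KQ/h}\,\big\rceil .
$$
Then $2hb\le4\sqrt{8KQh}\le K/2$.

The *matching procedure* polls a new cohort $A$ of $2hb$ clients at $a$ before each run of $h$ requests. To answer a request $y$, it polls $b$ clients at $y$. Let $I$ be those that belong to $A$, and let $U$ be the union of the earlier sets $I$ for this cohort. The answer is the inverse-probability (Horvitz–Thompson) estimate
$$
\hat X=\frac1K\sum_{k\in I}\frac{X_k}{\pi_k},\qquad
\pi_k=\begin{cases}\dfrac bK,&k\in U,\\[6pt] \dfrac bK\cdot\dfrac{2hb-|U|}{K-|U|},&k\notin U,\end{cases}
$$
where $X_k$ is client $k$'s fresh upload at $y$ minus its stale upload at $a$.

For the analysis, imagine that all $K$ clients prepare an upload for every poll, so that every $X_k$ is defined. Let $\mathcal G$ contain the history before the cohort was drawn, the server's independent coins, the uploads prepared so far (including those at $y$), and the earlier sets $I$. It does not contain $A$.

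**Lemma 2.** *Suppose the requests depend on the procedure's polls only through its earlier answers. With $\bar X=\frac1K\sum_kX_k$,*
$$
\mathbb E[\hat X\mid\mathcal G]=\bar X,\qquad \mathbb E\big[\|\hat X-\bar X\|^2\mid\mathcal G\big]\le\frac1{4QK}\sum_k\|X_k\|^2 .
$$
*The cost is $O\big(1+(Q+\sqrt{KQ/\ell})/N\big)$ per request, plus $O(K/N)$ in total if fewer than $\ell$ requests are made.*

*Proof.* Given $A$, a poll meets $A$ in a specified subset $I\subseteq A$ with probability $\binom{K-|A|}{b-|I|}/\binom Kb$. The history therefore has the same likelihood for every $A\supseteq U$. Hence, given $\mathcal G$, the set $A\setminus U$ is uniform in the complement of $U$. It follows that $\mathbb P(k\in I\mid\mathcal G)=\pi_k$, which proves unbiasedness. Since $|U|\le hb$, we also have $\pi_k\ge hb^2/K^2\ge8Q/K$.

Consider either $U$ or its complement. Within this group, each client belongs to $I$ with the same probability $\pi$, and each pair with the same probability $\pi'$. Sampling is without replacement, so $\pi'\le\pi^2$. Summing over the group,
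$$
\mathbb E\Big[\Big\|\sum_k\Big(\frac{1_{k\in I}}\pi-1\Big)X_k\Big\|^2\,\Big|\,\mathcal G\Big]=\frac{\pi-\pi'}{\pi^2}\sum_k\|X_k\|^2-\frac{\pi^2-\pi'}{\pi^2}\Big\|\sum_kX_k\Big\|^2\le\frac1\pi\sum_k\|X_k\|^2 .
$$
Combining the two groups loses a factor $2$ and gives the variance bound.

Finally, $b=O(Q+\sqrt{KQ/\ell})$. The procedure makes $\ell$ polls of size $b$ and at most $2\ell/h$ polls of size $2hb$. An unfinished cohort costs $O(K/N)$. ∎

### 3.2. Convergence Analysis

We use the following conditions.

**Assumption 1.** *Each $\nabla f_k$ is $L$-Lipschitz. Each upload is unbiased and has variance at most $\sigma^2$, where $\sigma>0$.*

**Assumption 2.** *The Hessian of $f$ is $\rho$-Lipschitz in operator norm, where $\rho\in(0,\infty]$. The value $\rho=\infty$ imposes no condition.*

Assumption 2 concerns only the global loss. The rate is expressed through four dimensionless quantities.

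**Definition 1.** *For an accuracy $\epsilon>0$, let*
$$
s=\frac\sigma\epsilon,\qquad\kappa=\max\Big\{1,\frac L{\sqrt{\rho\epsilon}}\Big\},\qquad D=\frac{L\Delta}{\kappa\epsilon^2},
$$
$$
\Phi=\min\Big\{s^2+\sqrt{K\kappa(s+\kappa)},\ K+K^{3/4}\sqrt\kappa\Big\}.
$$

For the upper bound we replace $f_k(w)$ by $L\epsilon^{-2}f_k(\epsilon w/L)$. In these units $L=\epsilon=1$, $\sigma=s$ and $\Delta=\kappa D$, and $\rho=\kappa^{-2}$ if $\kappa>1$. Let $m$ be the largest power of two not exceeding $\max\{1,\sqrt\kappa/8\}$, and choose
$$
\eta=\tfrac12,\qquad r=m,\qquad W=\lceil\kappa D/m^2\rceil .
$$
Then $m=\Theta(\sqrt\kappa)$, and $\rho\le(8m)^{-4}$ whenever $m\ge2$.

For a sequence $x^t$, write $\mathsf A[x]=\frac1{mW}\sum_t\mathbb E\|x^t\|^2$. Define
$$
P=\mathsf A\big[\sqrt{1-\beta_t}\,\tilde u^t\big],\qquad Z=m+\mathsf A[g]+P .
$$
We have $1-\beta_t\ge1/n$, $\mathbb E\theta_t^2=2$, and $y^{t+1}-y^t=\theta_{t+1}(u^{t+1}+v^{t+1})-g^t/2$. Therefore
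$$
\mathsf A[u]\le\mathsf A[\tilde u]\le nP,\qquad\mathsf A[y^{t+1}-y^t]\le6mZ. \tag{4}
$$

The next lemma shows that an estimation error may be large if it averages out quickly.

**Lemma 3.** *Let $g^t-\nabla f(y^t)=\xi^t+\zeta^t+e^t$, with all terms square integrable. Let $\mathcal F_t$ be a filtration such that $w^t,u^t,v^t$ and all earlier errors are $\mathcal F_t$-measurable, and $\theta_t$ is independent of $\mathcal F_t$. Suppose $\mathbb E[\xi^t\mid\mathcal F_t]=0$ and $\mathbb E[\zeta^t\mid\mathcal F_{t_0}]=0$, where $t_0$ starts the block of $t$. If*
$$
\max\{\mathsf A[\xi],\ n\mathsf A[\zeta],\ m\mathsf A[e]\}\le2^{-12}Z+O(m), \tag{5}
$$
*then $\mathbb E\|\nabla f(\bar y)\|=O(1)$.*

*Proof.* Integration by parts against the exponential density gives
$$
\mathbb E[f(y^t)-f(w^t)]=\mathbb E\langle\nabla f(y^t),u^t+v^t\rangle .
$$
Smoothness gives $f(w^{t+1})\le f(y^t)-\frac12\langle\nabla f(y^t),g^t\rangle+\frac18\|g^t\|^2$. With $d^t=g^t-\nabla f(y^t)$, we obtain
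$$
\mathbb E[f(w^{t+1})-f(w^t)]\le\mathbb E\Big[\langle g^t,u^t+v^t\rangle-\tfrac38\|g^t\|^2-\langle d^t,v^t+\tilde u^t\rangle\Big].
$$
Sum over $t$, apply Lemma 1, and use $\Delta\le m^2W$. Writing a bar for a mean over the output window,
$$
m\,\mathbb E\|\bar g\|+\tfrac18\mathsf A[g]+\tfrac12P\le17m-\frac1{mW}\sum_t\mathbb E\langle d^t,v^t+\tilde u^t\rangle. \tag{6}
$$

Let $V$ be the right side of (5). In expectation, $\xi^t$ is orthogonal to $u^t+v^t$, and $\zeta^t$ is orthogonal to $v^t$. By Cauchy–Schwarz and (4), the last term of (6) is at most
$$
\tfrac12\sqrt{V\mathsf A[g]}+\sqrt{V/n}\sqrt{nP}+\sqrt{V/m}\,(m+\sqrt{nP})\le4\sqrt{VZ}\le\frac Z{16}+O(\sqrt{mZ}).
$$
Thus $m\,\mathbb E\|\bar g\|+Z/16\le18m+O(\sqrt{mZ})$. It follows that $Z=O(m)$ and $\mathbb E\|\bar g\|=O(1)$.

The terms $\xi^t$ are martingale differences, and so are the block sums of $\zeta^t$. Hence
$$
\mathbb E\|\bar\xi\|^2=\mathsf A[\xi]/m,\qquad\mathbb E\|\bar\zeta\|^2\le n\mathsf A[\zeta]/m,\qquad\mathbb E\|\bar e\|^2\le\mathsf A[e],
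$$
and all three are $O(1)$. The window mean of $\nabla f(y^t)$ therefore has expected norm $O(1)$.

If $m=1$, this mean equals $\nabla f(\bar y)$. Otherwise, expanding $\nabla f$ at $\bar y$ shows that the two differ by at most $\frac\rho{2m}\sum_{\text{window}}\|y^t-\bar y\|^2$. By (4), the expectation of this quantity is at most $3\rho m^3Z=O(1)$. ∎

We can now state the main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $D\ge1$. There is an $\epsilon$-accurate scheme whose expected number of rounds is*
$$
O\left(\frac{K\Lambda}N+D\left[\sqrt\kappa+\frac{s^2+\Lambda^{3/2}\Phi}N\right]\right). \tag{7}
$$

*Proof.* A sweep of size $Q$ is unbiased. Each client answers at least $\max\{1,B\}$ times, where $B\sim\mathrm{Bin}(\lceil Q/N\rceil,N/K)$ and $\mathbb E[1/(1+B)]\le K/Q$. Its mean squared error is therefore at most
$$
s^2\min\{1/K,\ 2/Q\}. \tag{8}
$$
We construct estimates that satisfy (5) in two cases. In both, square integrability follows by induction on $t$, since gradients grow at most linearly.

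*Case 1: $s+\kappa>2^{-13}\sqrt K$.* Here $K+K^{3/4}\sqrt\kappa=O(\Phi)$. Let $n$ be the largest power of two not exceeding $\min\{m,(K\Lambda)^{1/4}\}$.

At the first step $t_0$ of a block, put $a=w^{t_0}$ and $v=v^{t_0}$. Make sweeps of size $s^2n/m$ at $a$ and at $a+nv$. Call their results $c$ and $c'$, and let $c_k$ be the client averages stored by the first. For each step $t$ of the block, set
$$
\Theta_t=\sum_{i=t_0}^t\theta_i,\qquad x^t=y^t-a-\Theta_tv=\sum_{i=t_0}^t\theta_iu^i-\frac12\sum_{i=t_0}^{t-1}g^i .
$$
Broadcast $a+x^t$ for $\lceil b/N\rceil$ rounds, where $b=2^{15}n^3+s^2/m$, and take
$$
g^t=\operatorname{mean}\big(\text{upload of client }k-c_k\big)+c+\frac{\Theta_t}n(c'-c).
$$
The first two terms form the SVRG estimate [16] of $\nabla f(a+x^t)$. The last term accounts for the straight motion along $v$.

Let $\mathcal F_t$ be the history before step $t$, and let $\xi^t$ be the centered error of the SVRG estimate. By (4), $\mathsf A[x]\le2n^2(2nP+\mathsf A[g]/4)\le4n^3Z$. Hence
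$$
\mathsf A[\xi]\le\frac{2\mathsf A[x]+3s^2}b\le2^{-12}Z+3m .
$$
Let $\zeta^t$ be $\Theta_t/n$ times the error of $c'-c$. The variable $\Theta_t$ is independent of the sweeps, and $\mathbb E\Theta_t^2\le2n^2$. So $\zeta^t$ is centered given $\mathcal F_{t_0}$, and (8) gives $n\mathsf A[\zeta]\le8m$.

The remaining error is
$$
e^t=\frac{\Theta_t}n\big[\nabla f(a+nv)-\nabla f(a)\big]-\big[\nabla f(a+x^t+\Theta_tv)-\nabla f(a+x^t)\big].
$$
Smoothness gives $\|e^t\|\le2m\Theta_t$, which suffices when $m=1$. If $m\ge2$ and $\Theta_t\le4m$, write both brackets as integrals of the Hessian to get
$$
\|e^t\|\le4\rho m^2(\|x^t\|+2m^2).
$$
If $\Theta_t>4m$, then $\|e^t\|^2\le\Theta_t^4=O(\exp(\Theta_t/2-m))$, and $\mathbb E\exp(\Theta_t/2)\le2^m$. Together these bounds give
$$
m\mathsf A[e]\le128\rho^2m^5n^3Z+O(m)\le2^{-12}Z+O(m).
$$
Thus (5) holds. The cost of a window is
$$
O\Big(m+\frac{s^2+mn^3+K\Lambda m/n}N\Big)=O\Big(\sqrt\kappa+\frac{s^2+K\Lambda+(K\Lambda)^{3/4}\sqrt\kappa}N\Big). \tag{9}
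$$

*Case 2: $s+\kappa\le2^{-13}\sqrt K$.* Here $\Phi=s^2+\sqrt{K\kappa(s+\kappa)}$. Take $n=1$ and $\zeta^t=0$, and put
$$
\ell=\lceil(s+\kappa)/m\rceil,\qquad Q=2^{15}\ell^2m,\qquad Q_j=2^{16}\Lambda\,4^j\ell^2m^2 .
$$
Then $s\le\ell m\le2(s+\kappa)$ and $Q\le K/512$. Let $J$ be the least $j\ge0$ with $Q_j>K/512$, so that $J\le\Lambda$.

Divide the steps into segments of length $\ell$, and the segments into epochs of $2^J$ segments. Within an epoch, let $a_i$ be the first point $y^t$ of segment $i$. We estimate $\nabla f(a_i)$ by a vector $c_i$ built along a binary tree, a device used in private optimization [17].

* The vector $c_0$ is a sweep of size $1$ at $a_0$.
* For $i\ge1$, let $2^j$ be the largest power of two dividing $i$. Run a new matching procedure with anchor $a_{i-2^j}$, parameter $Q_j$ and the single request $a_i$. Add its answer to $c_{i-2^j}$ to obtain $c_i$. We call this an edge of level $j$.

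During segment $i$, run a matching procedure with anchor $a_i$, parameter $Q$ and the $\ell$ requests $y^t$. Set $g^t=c_i+\hat X$.

For any request, $\frac1K\sum_k\mathbb E\|X_k\|^2\le2\mathbb E\|y-a\|^2+3s^2$. Moreover, $\bar X$ differs from $\nabla f(y)-\nabla f(a)$ by the mean of the $K$ fresh noises minus the mean of the $K$ stale noises. Each of these means has second moment at most $s^2/K$. They are orthogonal to each other and to $\hat X-\bar X$. By Lemma 2, a procedure with parameter $Q'\le K/512$ has total mean squared error at most
$$
\big(\mathbb E\|y-a\|^2+s^2\big)/Q'. \tag{10}
$$

Let $\mathcal F_t$ contain the variables $\theta_i$, prepared uploads, sweeps and sets $I$ from before step $t$, but not the cohorts. Let $\xi^t$ be $\hat X-\bar X$ plus the mean fresh noise, for the request $y^t$. It is centered by Lemma 2. By (4) and (10),
$$
\mathsf A[\xi]\le\frac{6\ell^2mZ+s^2}Q\le\frac{7\ell^2mZ}Q\le2^{-12}Z .
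$$

The remainder $e^t$ is the error of $c_i$ minus the mean stale noise. The error of $c_i$ is a sum of one sweep error and at most one edge error per level. Both endpoints of an edge are fixed before its polls, so these errors are martingale differences.

An edge of level $j$ spans $2^j\ell$ steps and is used in at most $2^j\ell$ steps. The spans of one level are disjoint. By (4) and (10), level $j$ contributes at most $7\cdot4^j\ell^2mZ/Q_j$ to the average squared error. Since $s^2\le K$ and $J\le\Lambda$,
$$
m\mathsf A[e]\le14\cdot2^{-16}Z+4m .
$$
Thus (5) holds.

By Lemma 2, the segments cost $O\big(m+[(s+\kappa)^2+\sqrt{K\kappa(s+\kappa)}]/N\big)$ per window. An edge of level $j$ costs $O(1+\sqrt{KQ_j}/N)$ and occurs at most once per $2^j\ell$ steps. Sweeps are $2^J\ell=\Omega(\sqrt{K/\Lambda}/m)$ steps apart. Edges and sweeps therefore cost $O(m+\Lambda^{3/2}\kappa\sqrt K/N)$ per window. As $\kappa\le\sqrt K$, the total per window is
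$$
O\Big(\sqrt\kappa+\frac{s^2+\sqrt{K\kappa s}+\Lambda^{3/2}\kappa\sqrt K}N\Big). \tag{11}
$$
The first sweep and an unfinished last segment add $O(K\Lambda/N)$ to the whole run.

*From the first moment to the second.* Since $W=O(D)$, (9) and (11) show that one run has cost (7). By Lemma 3, $\mathbb E\|\nabla f(\bar y)\|\le C$ for an absolute constant $C$.

Make a sweep of size $2s^2$ at $\bar y$. Its mean squared error is at most $1$. Accept $\bar y$ if the result has norm at most $2(C+1)$, and otherwise start an independent run from $w^0$. By Markov's inequality, each run is accepted with probability at least $1/2$. The expected cost thus keeps the order (7), and the accepted point satisfies
$$
\mathbb E\|\nabla f(\hat w)\|^2\le2\,[8(C+1)^2+2].
$$
Applying the construction with $\epsilon$ divided by a suitable constant completes the proof. ∎

Theorem 1 has several consequences.

(*i*) For $\kappa>1$, substituting Definition 1 into (7) gives (2). If $\rho<\infty$, the term $Ds^2/N$ dominates as $\epsilon\to0$. For a large expected number $T$ of rounds we therefore have
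$$
\mathbb E\|\nabla f(\hat w)\|^2=O\Big(\big(\sqrt\rho\,\Delta\sigma^2/(NT)\big)^{4/7}\Big),
$$
with no logarithm. This improves the exponent of (1) and gives a linear speedup in $N$. For $\rho=\infty$, the leading term is $O(\sigma\sqrt{L\Delta/(NT)})$, still without coherence.

(*ii*) In our notation, the bound of [5] is $\kappa D[1+(s^2+K^{2/3})/N]$, after an initialization that involves all clients. Since $\sqrt{Ks}\le s^2+K^{2/3}$, (7) is never worse, apart from logarithms and the first sweep.

(*iii*) The gain can be polynomial in $K$. For $N\le s=\kappa=\sqrt K$, our scheme uses $\tilde O(DK)$ uploads. The bound of [5] gives $DK^{3/2}$, and running the accelerated method of [11] on sweeps gives $\tilde O(DK^{5/4})$.

(*iv*) The proof uses Assumption 1 only through mean squares over the clients. For a weighted loss $\sum_kp_kf_k$, as in [3], it applies to the functions $Kp_kf_k$, with $L$ and $\sigma$ multiplied by $(K\sum_kp_k^2)^{1/2}$.

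### 3.3. Converse Analysis

We now bound the cost of every scheme from below. Hidden directions and a confining quadratic are standard tools [18, 19], and weak signals spread over all clients are used in [8]. To these we add a *clock* coordinate. The model must travel along the clock, and doing so makes stale gradients lose their value. Apart from the problem parameters, symbols in this subsection are local.

Fix a smooth nondecreasing function $\psi$ with $\psi=0$ on $(-\infty,1]$, $\psi=1$ on $[2,\infty)$ and $\psi'\le2$. Fix a smooth nondecreasing $\phi:\mathbb R\to[0,5]$ whose derivative vanishes outside $[-2,3]$, with $\phi(t)=t+2$ on $[-1,2]$. Put
$$
a(t)=1-\psi(|t|),\qquad\pi_B(x)=a(\|x\|/B)\,x,\qquad\lambda=1/4000 .
$$

The variable is $(z,x_0,\dots,x_M)$, with clock $z\in\mathbb R$ and $x_i\in\mathbb R^d$, and the initial point is $0$. Given orthonormal vectors $e_1,\dots,e_M$ and unit vectors $e'_1,\dots,e'_M$, set
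$$
q_j=\langle e_j,\pi_B(x_0)\rangle,\qquad y_j=\langle e_j',\pi_B(x_j)\rangle,\qquad\psi_j=\psi(y_j).
$$
Extend this by $\psi_j=1$ for $j\le0$ and $\psi_j=0$ for $j>M$. For $z\in[j,j+1]$, let $p(z)=\psi_j+\psi(z-j+1)(\psi_{j+1}-\psi_j)$. Define
$$
F=\int_0^z(1-2p(\tau))\,d\tau-12\lambda\sum_{j=1}^Ma(z-j)\Big[\phi(q_j)+(\psi_{j-1}+\psi_j+\psi_{j+1})\psi(q_j)\phi(y_j)\Big]
$$
and $G=F+\frac\lambda2\sum_{i=0}^M\|x_i\|^2$.

A point *hits* $j$ if $|q_j|\ge1$, or if $y_i\ge1$ for some $i\ge j$. Let $G_j$ be $G$ with $q_j,y_j,\dots,y_M$ replaced by zero.

**Lemma 4.** *For a large enough absolute constant $B\ge2$:*

*(a) The second and third derivatives of $G$ have operator norm $O(1)$, and $G(0)-\inf F=O(M)$.*

*(b) If $y_M\le1$, then $\|\nabla G\|\ge\lambda$.*

*(c) Near a point that does not hit $j$, we have $G=G_j-12\lambda a(z-j)q_j$.*

*Proof.* Locally in $z$, the function $F$ is a sum of $O(1)$ smooth terms and a part that is separable over $x_1,\dots,x_M$. This gives the derivative bounds. It also gives $\|\nabla_{x_i}F\|=O(1)$, uniformly in $B$. The integral is at least $-(M+1)$, and the remaining sum is bounded. This proves (a).

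For (b), suppose first that some $\|x_i\|\ge B$. Then $\|\nabla_{x_i}G\|\ge\lambda B-O(1)\ge\lambda$.

Otherwise, the derivatives of $G$ along $e_i$ and $e_i'$ are $\partial_{q_i}F+\lambda q_i$ and $\partial_{y_i}F+\lambda y_i$. Note that $F$ is nonincreasing in each $q_i$ and $y_i$. We may assume $|\partial_zF|<1/4$. The sum in $F$ contributes at most $960\lambda<1/4$ to $|\partial_zF|$, so $1/4<p(z)<3/4$.

Hence there are $i,i'\in\{\lfloor z\rfloor,\lfloor z\rfloor+1\}$ with $\psi_i<3/4$ and $\psi_{i'}>1/4$. Since $\psi_M=0$, we get $1\le i\le M$. Moreover $y_i<2$, $a(z-i)=1$ and $\psi_{i-1}+\psi_i+\psi_{i+1}>1/4$. There are three possibilities.

* If $q_i\le-1$ or $y_i\le-1$, the corresponding derivative is at most $-\lambda$.
* If $-1<q_i\le2$, the derivative along $e_i$ is at most $-12\lambda+2\lambda$.
* If $q_i>2$ and $y_i>-1$, the derivative along $e_i'$ is at most $-3\lambda+2\lambda$.

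For (c), near such a point $\psi(q_j)=0$, $\phi(q_j)=q_j+2$, and $\psi_i=0$ for all $i\ge j$. Substituting these values gives the identity. ∎

**Theorem 2.** *Let $D$ exceed a suitable absolute constant. Consider any scheme that is $\epsilon$-accurate on all instances satisfying Assumptions 1 and 2, in every dimension. Its worst-case expected number of rounds is*
$$
\Omega\left(\frac KN+D\left[1+\frac{s^2+\min\{\Phi,K\}}N\right]\right). \tag{12}
$$

*Proof.* Let $\bar T$ be the worst-case cost. Truncate or pad the scheme to $T=\lfloor10\bar T\rfloor$ rounds. By Markov's inequality, it outputs a point with $\|\nabla f\|<4\epsilon$ with probability above $0.8$ on every admissible instance.

*Step 1: the term $K/N$.* On the real line, take
$$
f_k(w)=\tfrac L2w^2+\big(\pm4\epsilon+A(Y_k-\bar Y)\big)w,
$$
with exact gradients, where the $Y_k$ are independent standard Gaussians with mean $\bar Y$. If $T<K/N$, some client is never seen. On a proper subset of the clients, the vector $(Y_k-\bar Y)$ has a nonsingular covariance. As $A\to\infty$, the total variation distance between the transcripts for the two signs therefore tends to zero. Their sets of successful outputs are disjoint, which contradicts the success probability. Hence $T\ge K/N$.

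*Step 2: the hard instances.* We construct instances with $O(\kappa)$-smooth clients, an $O(1)$-Lipschitz global Hessian, gap $O(M)$ and variance $2s^2$. On them, $\|\nabla f\|<\lambda/2$ will force $y_M>1$.

To make them admissible, multiply gradients by $8\epsilon/\lambda$ and lengths by a large constant times $\kappa\epsilon/L$. The Hessian condition holds because $(\kappa\epsilon/L)^2\ge\epsilon/\rho$. The gap and variance conditions hold with $M=\Theta(D)$, after $s$ is decreased by a constant factor.

Draw $(e_j)$ as a uniform orthonormal frame, and draw the $e_j'$ independently and uniformly from the sphere. Each upload has independent noise $\mathcal N(0,s^2)$ in the clock coordinate and $\mathcal N(0,s^2I/d)$ in $x_0$. The *plain* instance has $f_k=G$ for all $k$.

The *masked* instance is defined when $S=\max\{s,\kappa\}\le c_1\sqrt K$, for a small absolute constant $c_1$. Put
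$$
r=S/\kappa,\qquad\omega^2=\sqrt{Kr}/\kappa\ge1/c_1,
$$
so that $\omega\ge2B$. Consider the vector-valued features
$$
a(z-j)\pi_B(x_0),\qquad\omega\,a(z/\omega-i)\pi_\omega(x_0),\qquad(z-i\omega)\,a(z/\omega-i)\pi_\omega(x_0), \tag{13}
$$
for $1\le j\le M$ and $0\le i\le\lceil M/\omega\rceil$. Let
$$
f_k=G+\kappa\sum_\varphi\langle c_{k,\varphi},\varphi\rangle,
$$
where $\varphi$ runs over (13) and the $c_{k,\varphi}\sim\mathcal N(0,I/d)$ are independent.

With probability tending to one as $d\to\infty$, all coefficients have norm at most $2$, and their means over $k$ have norm at most $2/\sqrt K$. Only $O(1)$ features are active at a point. Their first derivatives are $O(\omega)$, and their second and third derivatives are $O(1)$. Thus each $f_k$ is $O(\kappa)$-smooth.

The first three derivatives of $f-G$ are $O(\kappa\omega/\sqrt K)=O(\sqrt{c_1})$, which we make at most $\lambda/2$. Since $f=G$ at $x_0=0$, we have $|f-G|\le\lambda\|x_0\|/2$, and so $f\ge F-\lambda/8$. Lemma 4 now gives all the required properties.

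Put $b=160NT/M$. We shall show that, for a small absolute constant $\delta$ and large $d$, the scheme fails in each of these situations:
$$
\text{plain, with }b<N\text{ or }b\le\delta s^2;\qquad\text{masked, with }b\le\delta\kappa\sqrt{Kr}=\delta\sqrt{K\kappa S}. \tag{14}
$$
This proves (12) when $S\le c_1\sqrt K$. If $K<c_1^{-2}$ or $s>c_1\sqrt K$, the plain instance already gives $T=\Omega(MK/N)$. In the remaining case $\kappa>c_1\sqrt K$, and the masked instance with $\kappa$ lowered to $c_1\sqrt K$ gives the same bound.

*Step 3: an index that is rarely examined.* Let $z_t$ be the clock value broadcast in round $t$. For an index $j$, put
$$
\alpha_t=1\{|z_t-j|<2\},\qquad\gamma_t=\frac1{r^2+(z_t-j)^2},\qquad\nu_t=1\{|z_t-j|\le3\omega\}.
$$
The *load* of round $t$ is $\alpha_t$ in the plain instance, and $\alpha_t+r\gamma_t+\nu_t/\omega$ in the masked one. Its sum over $j$ is at most $16$. We can therefore fix $j\in\{1,\dots,M\}$ whose expected total load is at most $16T/M$. The total load then exceeds $b/N$ with probability at most $0.1$.

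In the plain instance, let $\mathcal I_t=Ns^{-2}\sum_{t_1\le t}\alpha_{t_1}$. By (14), it is at most $\delta$ while the cumulative load is at most $b/N$. In the masked instance, let
$$
\mathcal I_t=\frac1{\kappa^2}\sum_k\Big[\frac1{\omega^2}\sum\alpha_{t_1}+\sum\alpha_{t_1}\gamma_{t_2}+\frac1{r^2}\sum\alpha_{t_1}\nu_{t_2}\nu_{t_3}\Big].
$$
The inner sums run over distinct rounds, up to $t$, in which client $k$ was selected.

Set the weights to zero from the round in which the cumulative load first exceeds $b/N$. The truncated weights are fixed before the clients of their round are drawn. Their sums are at most $b/N$, $b/(Nr)$ and $b\omega/N$, respectively.

Consider each time ordering of the indices separately. Conditioning on the past replaces the selection indicator of the latest round by $N/K$. We then bound the sum of its weights and repeat. For the truncated quantity, this yields
$$
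\mathbb E\,\mathcal I_{T-1}\le\frac1{\kappa^2}\Big[\frac b{\omega^2}+\frac{2b^2}{Kr}+\frac{6b^3\omega^2}{K^2r^2}\Big]\le9\delta .
$$
In both instances, therefore, with probability at least $0.8$ the load never exceeds $b/N$ and $\mathcal I_t$ never exceeds $90\delta$.

*Step 4: comparison with a reference oracle.* Regard the output as the point of round $T$. Stop before observing the uploads of the first round $\tau$ in which the point hits $j$, one of these two limits is exceeded, or $\tau=T$. Let $E$ be the event that the point of round $\tau$ hits $j$.

Let $\mathbb P$ be the law of the stopped transcript, together with all directions $e_i,e_i'$ and the scheme's coins. Let $\mathbb Q$ be its law when the oracle uses $G_j$ in place of $G$.

Under the reference oracle, the broadcasts are independent of $e_j,e_j',\dots,e_M'$, given the other directions. A uniform unit vector in $\mathbb R^p$ has inner product at least $h$ with a fixed unit vector with probability at most $\exp(-ph^2/2)$ [20]. Since $\|\pi_B\|\le2B$,
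$$
\mathbb Q(E)\le(T+1)(M+2)\exp\big(-(d-M)/(8B^2)\big). \tag{15}
$$

By Lemma 4(c), the two oracles agree in the coordinates $x_1,\dots,x_M$ before round $\tau$. Stack the remaining coordinates of the uploads. They have the form $\mathbf m+\boldsymbol\mu+A\Xi$ under $\mathbb P$ and $\mathbf m+A\Xi$ under $\mathbb Q$. Here $\Xi$ is a standard Gaussian vector that generates the masks and the noise, and $\boldsymbol\mu$ stacks the gradients of $-12\lambda a(z-j)q_j$.

The rows belonging to a round are determined before its uploads are seen. Given the past, those uploads are therefore Gaussian under both laws, with the same nonsingular covariance. The chain rule and the block Cholesky factorization of $AA^\top$ give
$$
\mathrm{KL}(\mathbb P\|\mathbb Q)=\tfrac12\mathbb E_{\mathbb P}\big[\boldsymbol\mu^\top(AA^\top)^{-1}\boldsymbol\mu\big]=\tfrac12\mathbb E_{\mathbb P}\min\{\|\vartheta\|^2:A\vartheta=\boldsymbol\mu\}. \tag{16}
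$$

*Step 5: a cheap shift.* By (16), it suffices to reproduce $\boldsymbol\mu$ on each transcript by shifting the masks and the noise. Shifting a coefficient by $h$ costs $d\|h\|^2$. Shifting the $x_0$-noise of an upload by $h$ costs $d\|h\|^2/s^2$.

Call an upload *exposed* if $\alpha_t=1$, and *near* if $\nu_t=1$. The $x_0$-part $\mu$ of its signal has norm $O(1)$. It vanishes unless the upload is exposed and $\|x_0\|<2B$. In the plain instance, we shift the noise of the exposed uploads.

In the masked instance, choose $i$ with $|i\omega-j|\le\omega/2$. The last two features in (13) with this index affect only near uploads. Where $\mu\ne0$, we have $a(z/\omega-i)=1$, and $\pi_\omega$ is locally the identity. A client with an exposed upload falls into one of three cases.

1. It has just one near upload. Shift the coefficient of the second feature by $\mu/(\kappa\omega)$. The cost is $O(d/(\kappa\omega)^2)$.
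2. It has exactly two near uploads: an exposed one at $z$, and another at $z'$ with $|z'-j|\ge4r$. Shift the coefficients of the second and third features by
$$
\frac{(i\omega-z')\mu}{\kappa\omega(z-z')}\qquad\text{and}\qquad\frac{\mu}{\kappa(z-z')}.
$$
This changes the $x_0$-gradient by $\mu$ at $z$ and by zero at $z'$. The cost is $O\big(d\kappa^{-2}/(r^2+(z'-j)^2)\big)$.
3. In every other case, each of its exposed uploads contributes at least $1/(17\kappa^2r^2)=1/(17S^2)$ to $\mathcal I_{\tau-1}$. If $S=s$, shift their noise, at cost $O(d/S^2)$ each. If $S=\kappa$, shift the coefficient of $a(z-j)\pi_B(x_0)$ by $-12\lambda e_j/\kappa$. This reproduces all of the client's signals, at cost $O(d/S^2)$.

The total cost is $O(d\,\mathcal I_{\tau-1})=O(\delta d)$. The discrepancies left in the clock coordinates are bounded independently of $d$, so shifting the clock noise removes them at a cost independent of $d$. Hence
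$$
\mathrm{KL}(\mathbb P\|\mathbb Q)\le O(\delta d)+o(d).
$$

Data processing gives $\mathbb P(E)\ln(1/\mathbb Q(E))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln2$. By (15), $\mathbb P(E)\le0.1$ for small $\delta$ and large $d$. With Step 3, the output hits $j$ with probability at most $0.3$.

On the other hand, the instance is admissible with probability tending to one. A successful output has $y_M>1$ and so hits $j$. This contradicts the success probability of $0.8$, and proves (14). ∎

Comparing the two theorems leads to three observations.

(*i*) If $K\ge\max\{\kappa^2,N^2\}$, then $\Phi\le2K$ and $N\sqrt\kappa\le\Phi$. The bounds (7) and (12) then agree up to a factor $O(\Lambda^{3/2})$, for every noise level.

(*ii*) For any fixed system with $\rho<\infty$, they agree up to an absolute constant once $\epsilon$ is small. The exponent $4/7$ is thus optimal, as one also expects from rescaling the single-objective construction of [19].

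(*iii*) For $\kappa\ll s\ll(K\kappa)^{1/3}$, the mixed term $\sqrt{K\kappa s}$ exceeds both the noise cost $s^2$ and the finite-sum cost $\kappa\sqrt K$. The $\epsilon^{-9/4}$ term of (2) is then unavoidable, although neither cost alone predicts it.

## 4. Conclusion

We have shown that a server can accelerate Federated SGD by changing only which points it broadcasts and how it combines fresh and stale gradients. The guarantee needs no gradient coherence and no bound on heterogeneity. Under a Lipschitz Hessian it improves the rate from $T^{-1/2}$ to the optimal $(NT)^{-4/7}$, and for large populations its dependence on all parameters is optimal up to logarithms.

Some gaps remain. Our converse does not match the term $K^{3/4}\sqrt\kappa$ when $\kappa>\sqrt K$, or the term $D\sqrt\kappa$ when $N$ is large. It uses Gaussian noise in high dimension, so it does not exclude gains from small finite datasets. The constants in our scheme are large and have not been optimized.
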